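# Optimal Norm Couplings for Many Orthogonal Random Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance of orthogonal random features depends on the joint law of the norms of their frequencies. Choosing this law is a multi-marginal optimal transport problem. Reid et al. (2024) solved it for two frequencies, assuming small distances in the Fourier case, and left larger ensembles open. We solve it asymptotically for both Fourier and Laplace features. For one orthogonal block of any size $3\le m\le d$, we find the least variance up to $o(d^{-3})$, uniformly over all distances in the Fourier case. For three or more blocks of Laplace features, we give a closed-form lower bound valid in every dimension, and attain it up to an error smaller than any power of $1/m$. Pairwise norm coupling is nearly optimal for one block. For several blocks, its variance can exceed the optimum by an arbitrarily large factor.

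## 1 Introduction

Random features replace a kernel evaluation by an average over random frequencies. For the Gaussian kernel on $\mathbb R^d$, two standard choices are random Fourier features (RFFs; Rahimi and Recht, 2007) and random Laplace features (RLFs; Yang et al., 2014; Choromanski et al., 2021). Their frequencies are commonly drawn in independently rotated blocks of orthogonal vectors (Yu et al., 2016).

**Coupling the norms.** Any joint law of the norms with $\chi_d$ marginals keeps the estimator unbiased. Minimising the variance is therefore an optimal transport (OT) problem (Rowland et al., 2018). The closest work to ours is Thm. 3.2 of Reid et al. (2024), which concerns two orthogonal frequencies. It shows that the *negative monotone* coupling $\mu_{\rm NM}$, which matches quantile $u$ with quantile $1-u$, is optimal for RLFs. For RFFs, $\mu_{\rm NM}$ beats each fixed competitor when the inputs are close enough. Taking independent copies of it on disjoint pairs gives *pairwise norm coupling* (PNC).

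**Limitations of previous results.** That theorem does not identify the optimum for $m\ge3$ frequencies. Reid et al. pose this as an open problem, and suggest from experiments that PNC is nearly optimal. Their RFF distance threshold also depends on the competitor, so it gives no bound over all couplings at a fixed distance. The optimality results of Reid et al. (2023) concern directions and keep the norms independent. We ask: *how small can a norm coupling make the variance of a large ensemble?*

**Related techniques.** Sharing a radius across an orthogonal frame is an established idea in spherical-radial quadrature (Genz and Monahan, 1999; Munkhoeva et al., 2018). Belhadji et al. (2024) prove upper error bounds for weighted rules of this kind, including a spherical error of eighth order in the distance. Our concern is lower bounds over all norm couplings, and attaining them with equal weights and exact marginals. Couplings with constant sum are studied as *complete mixes* (Knott and Smith, 2006; Wang and Wang, 2011; Bernard et al., 2014). We borrow this viewpoint and use one theorem of Mao et al. (2019).

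**Our contributions.**

1. For one block and every $3\le m\le d$, we find the optimal value in high dimension, including the sharp constant at order $d^{-3}$. For even $m$ we also identify the limiting optimisers (**Sec. 3.1**).
2. In fixed dimension, we replace the two-frequency RFF guarantee by one that holds against all couplings at once. We also solve the large-distance limit for every $m\le d$ (**Sec. 3.2**).
3. For several blocks, we find the optimal value in closed form up to a small error, and compute how much of the available improvement PNC obtains (**Sec. 4**).

The main text gives proof sketches. Complete proofs are in the appendices.

## 2 Preliminaries

**Ensembles.** There are $m=Bn$ frequencies $\boldsymbol\omega_i$, in $B$ blocks of size $2\le n\le d$. The directions in a block are $n$ rows of a Haar orthogonal matrix. These matrices are independent of each other and of the norms. A *norm coupling* $\mu$ is any joint law of the variables $X_i=\|\boldsymbol\omega_i\|^2$ with $\chi^2_d$ marginals.

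For inputs $\boldsymbol x,\boldsymbol x'$, let $\boldsymbol z=\boldsymbol x-\boldsymbol x'$ and $\boldsymbol v=\boldsymbol x+\boldsymbol x'$, with norms $z$ and $v$. The RFF estimator is $\frac1m\sum_i\cos(\boldsymbol\omega_i^\top\boldsymbol z)$. Up to a deterministic factor, the RLF estimator is $\frac1m\sum_i\exp(\boldsymbol\omega_i^\top\boldsymbol v)$. We treat both by setting
$$t=-z^2\ \text{ for RFFs},\qquad t=v^2\ \text{ for RLFs},$$
and assume $t\ne0$.

**The OT problem.** Let $V(\mu)$ be the variance of the estimator. With i.i.d. frequencies the variance $V_{\rm iid}$ is $e^t(\cosh t-1)/m$ for RFFs and $e^t(e^t-1)/m$ for RLFs. Define the *gain* $G(\mu)=V_{\rm iid}-V(\mu)$. Put $c=d/2$ and
$$\Phi(w)={}_0F_1(;c;cw)=\sum_{k\ge0}\frac{(cw)^k}{k!\,(c)_k},$$
$$\xi_i=\frac{X_i-d}{\sqrt{2d}},\qquad \lambda=\frac t{\sqrt{2d}},\qquad y_i=\frac{tX_i}{2d}=\frac t2+\lambda\xi_i .$$
Averaging the $i$th summand over its direction gives $\Phi(y_i)$. Write $i\sim j$ if $i$ and $j$ share a block. For distinct $i\sim j$, the vectors $\boldsymbol\omega_i\pm\boldsymbol\omega_j$ are isotropic with squared norm $X_i+X_j$. Hence
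$$G(\mu)=\frac1{m^2}\sum_{i\ne j}\big(e^t-\mathbb EK_{ij}\big),\qquad K_{ij}=\begin{cases}\Phi(y_i+y_j),&i\sim j,\\ \Phi(y_i)\Phi(y_j),&i\not\sim j.\end{cases}\tag{1}$$
For $B=1$, maximising $G$ is exactly the OT problem of Reid et al. (2024, Lemma 3.1). The cost is continuous and bounded below, so an optimiser exists. We denote the optimal values by $G^*$ and $V^*$.

Our answers involve two explicit functions of $d$ and $t$:
$$\Delta=e^t-{}_1F_1\big(d;\tfrac d2;\tfrac t2\big),\qquad \Sigma=e^t\Big({}_0F_1\big(;\tfrac d2;\tfrac{t^2}4\big)-1\Big).$$
Independent norms have gain $G_{\rm ind}=\frac{n-1}{m}\Delta$ (Reid et al., 2023).

## 3 One orthogonal block

In this section $B=1$.

### 3.1 Solving the multi-marginal problem in high dimension

Call $(g_1,\dots,g_m)$ a *Gaussian mix* if each $g_i$ is standard normal and $\sum_ig_i=0$. The vector need not be jointly normal. Define
$$\kappa_m=\max_{\text{Gaussian mixes}}\ \tfrac12\operatorname{Var}\Big(\frac1m\sum_ig_i^2\Big).$$
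Then $\kappa_m=1$ for even $m$, $\kappa_3=\frac12$, and $1-3/m\le\kappa_m\le1$ in general (App. B.3).

**Theorem 3.1 (Solution for $m\ge3$).** *Fix $N$ and let $d\to\infty$.*

*(a) For RFFs and RLFs, uniformly over $3\le m\le d$ and $|t|\le\sqrt d/\log^5d$,*
$$G^*=\Delta+\big(\kappa_m+o(1)\big)\frac{t^4e^t}{4d^3}+O\big(t^2e^td^{-N}\big).\tag{2}$$

*(b) For RFFs, uniformly over $3\le m\le d$ and all $z>0$,*
$$G^*=\Delta+\kappa_m\frac{z^8e^{-z^2}}{4d^3}+o(d^{-3}).$$

*(c) If $t$ is fixed and $m\ge4$ is even, then every optimal coupling satisfies*
$$\mathbb E\Big(\frac1m\sum_i\xi_i\Big)^2\to0,\qquad \frac1{m^2}\sum_{i,j}\mathbb E(\xi_i^2-\xi_j^2)^2\to0 .$$

*Proof sketch.* After a change of variable, the cost has two leading terms. The larger penalises fluctuations of the sample mean. The smaller rewards fluctuations of the sample second moment. For $m\ge3$, any Gaussian mix can be perturbed into a norm coupling that makes the first term negligible. Optimising the second gives $\kappa_m$. See App. B.

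For fixed even $m$, part (c) says that the standardised norms approach an arrangement of $(g,\dots,g,-g,\dots,-g)$. Thus the optimum consists asymptotically of negative monotone pairs driven by a *single* random number. The pairs in PNC are independent, so PNC is not optimal for large $d$.

The range of $t$ in (a) is sharp up to logarithms: Eq. (2) fails at $t=\sqrt d\log d$ (App. B.3).

### 3.2 Fourier features in fixed dimension

**Theorem 3.2 (Small and large distances).** *Consider RFFs with $2\le m\le d$ fixed.*

*(a) Let $m=2$, and let $j>d/2$ be the first positive zero of the Bessel function $J_{d/2}$. For every $z>0$,*
$$0<G^*-G(\mu_{\rm NM})\le2\,\mathbb P\big(\chi^2_d>j^2/z^2-d\big).$$

*(b) As $z\to\infty$,*
$$G^*\sim\frac{m-1}m\,\frac{\Gamma\big(\frac{d+1}4\big)}{\sqrt\pi}\,z^{-(d-1)/2}.$$
*Optimal couplings converge weakly to the coupling $X_1=\dots=X_m$, and $G_{\rm PNC}/G^*\to0$.*

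*Proof sketch.* For (a), the cost is a convex function of $X_1+X_2$ until it begins to oscillate. For (b), small perturbations of the norms place all pairs near troughs of the oscillation simultaneously. Equal norms maximise the average depth of these troughs. See App. C.

So there is no distance at which $\mu_{\rm NM}$ is exactly optimal for RFFs. Its loss against the best coupling is, however, exponentially small in $1/z^2$.

## 4 Several orthogonal blocks

When $m>d$, several blocks are needed, and norms in different blocks can also be coupled. This changes the answer substantially.

**Theorem 4.1 (Solution for several blocks).** *Fix $T$ and $N$. The constants $C,\gamma>0$ below do not depend on $d,n,B$ or $t$.*

*(a) For RLFs, $G^*\le\Sigma/B$ for all $d,n,B$ and all $v$.*

*(b) For RFFs with $z^2\le T$, we have $G^*\le(\Sigma+Ct^2d^{-3})/B$. If $z^2$ also stays a fixed distance from $2$, then $d^{-3}$ can be replaced by $e^{-\gamma d/z^2}$.*

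*(c) For both features, if $B\ge3$ and $|t|\le T$, some coupling with equal norms inside each block has*
$$G(\mu)\ge\Sigma/B-Ct^2(Bd)^{-N}.$$
*If $B=2$ and $|t|\le T$, then $G^*\ge\Sigma/2-o(t^2/d^2)$ as $d\to\infty$.*

In particular, for RLFs with $B\ge3$ and bounded $v$, in every dimension,
$$V^*=\frac{e^{v^2}}m\Big[e^{v^2}-1-n\Big({}_0F_1\big(;\tfrac d2;\tfrac{v^4}4\big)-1\Big)\Big]+O(m^{-N}).\tag{3}$$

*Proof sketch.* The gain equals $\Sigma/B$ minus two penalties. One vanishes when the norms within each block agree, and is nonnegative for RLFs. The other is the variance of $\frac1m\sum_i\Phi(y_i)$, which we nearly remove by coupling the radii across blocks. See App. D.

The couplings in (c) depend on $t$. When there are many blocks, classical stratified sampling gives a data-independent substitute.

> **Definition 4.2 (Block-stratified norms).** Let $F$ be the $\chi^2_d$ distribution function. Draw a uniform permutation $\pi$ of $\{1,\dots,B\}$ and independent uniforms $U_1,\dots,U_B$ on $(0,1)$. Give every frequency in block $b$ the squared norm $F^{-1}\big((\pi(b)-U_b)/B\big)$.

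**Corollary 4.3 (Comparison of couplings).**

*(a) For RLFs with any fixed $d,n,v$, block-stratified norms satisfy $V/V^*\to1$ as $B\to\infty$.*

*(b) For both features, with $n=d\to\infty$ and $t$ fixed,*
$$\frac{G_{\rm PNC}-G_{\rm ind}}{G^*-G_{\rm ind}}\longrightarrow\begin{cases}1,&B=1,\\[2pt] \dfrac2{2+(2+t)^2},&B\ge2.\end{cases}$$

*(c) For RFFs with $n=d$ and $B\ge3$, we have $\limsup_{z\to0}V^*/V_{\rm PNC}\le C_Nm^{-N}$ for every $N$.*

For one full block, part (b) proves in high dimension the near-optimality that Reid et al. observed numerically. With two or more blocks of RLFs, PNC obtains less than a third of the available improvement.

## 5 Discussion and outlook

**The best coupling depends on the number of blocks.** A single block must balance its large norms against its small ones. With several blocks, the balancing can take place across blocks, which leaves each block free to use one radius.

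**What remains open.** We determine optimal values up to the stated errors. We do not give an exact optimiser at finite $d$ and $B$, or a closed form for $\kappa_m$ at odd $m\ge5$. Our results concern pointwise variance with independently rotated blocks. Dependent rotations and downstream losses lead to different OT problems.

## Appendix A: Identities and estimates

Unindexed $X,\xi,y$ have the marginal laws above. A bar denotes an average over coordinates, and $\varphi$ is the standard normal density. A quantity is *negligible*, written $\mathrm{negl}$, if it is uniformly $O(d^{-N})$ for every $N$.

Put $L=\log d$. We use these standard facts:

- Each moment of $\xi$ is bounded uniformly in $d$.
- For large $d$, $\mathbb Ee^{|\xi|}\le C$, and $\mathbb P(|\xi|>s)\le2e^{-s^2/4}$ for $0\le s\le L$.
- By Stirling's formula, $\xi$ has density $\varphi(x)(1+O(L^3/\sqrt d))$ on $[-L,L]$.

### A.1 Two formulas for the gain

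Termwise integration gives
$$\mathbb E\Phi(y)=e^{t/2},\qquad\mathbb E\Phi(2y)=e^t,\qquad\mathbb E\Phi(y+y')=e^t-\Delta\quad(y,y'\text{ independent}).$$
Write each factor of $\Phi(y)^2$ as a spherical average, and integrate over the Gaussian frequency first. With $\theta,\theta'$ independent and uniform on the unit sphere, this gives Weber's formula
$$\mathbb E\Phi(y)^2=\mathbb Ee^{t\|\theta+\theta'\|^2/2}=e^t+\Sigma.$$

Since $\mathbb E\Phi(2y)=e^t$, we may include the terms $i=j$ in (1).

For $B=1$, let $\sigma=\frac1m\sum_i\delta_{\xi_i}-\operatorname{Law}(\xi)$. As $\mathbb E\sigma=0$,
$$\Delta-G(\mu)=\mathbb E\iint\Phi(t+\lambda x+\lambda x')\,d\sigma(x)\,d\sigma(x').\tag{4}$$

For general $B$, set $\Psi(a,b)=\Phi(a)\Phi(b)-\Phi(a+b)$ and $H=\partial_a\partial_b\Psi$. Define
$$D(y,y')=\Psi(y,y)+\Psi(y',y')-2\Psi(y,y')=\int_y^{y'}\!\!\int_y^{y'}H(a,b)\,da\,db.$$
With $A=\frac1m\sum_i\Phi(y_i)$, Eq. (1) reads $G=-\operatorname{Var}A+m^{-2}\sum_{i\sim j}\mathbb E\Psi(y_i,y_j)$. This sum has $Bn^2$ terms, and $\mathbb E\Psi(y,y)=\Sigma$. Therefore
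$$G(\mu)=\frac\Sigma B-\operatorname{Var}A-\frac1{2m^2}\sum_{i\sim j}\mathbb ED(y_i,y_j).\tag{5}$$

### A.2 Properties of $\Phi$

The classical facts on Bessel functions used below are in Watson (1944).

We have $\Phi^{(k)}(w)=\frac{c^k}{(c)_k}\,{}_0F_1(;c+k;cw)$. For $w\le0$ the last factor is an average of cosines over a sphere. So $|\Phi^{(k)}(w)|\le1$ for $w\le0$, and the series gives $|\Phi^{(k)}(w)|\le e^{|w|}$ everywhere.

The differential equation $w\Phi''/c+\Phi'=\Phi$ yields the Sonin-type identity
$$\big(\Phi^2-w\Phi'^2/c\big)'=(2-1/c)\Phi'^2\ge0.$$
Consequently
$$\Phi(w)^2\le\Phi(w_0)^2+|w_0|\,\Phi'(w_0)^2/c\qquad(w\le w_0\le0).\tag{6}$$

The product formula for $J_{c-1}$ gives $\Phi(w)=\prod_k(1+\beta_kw)$, where $\beta_k=4c/j_{c-1,k}^2$ and the $j_{\nu,k}$ are the positive zeros of $J_\nu$. Comparing coefficients gives $\sum\beta_k=1$ and $\sum\beta_k^2=1/(c+1)$. Since $j_{\nu,1}>\nu$, we have $\beta_k\le5/c$ for $c\ge10$.

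For large $d$, the function $\ell=\log\Phi$ is thus holomorphic on $|w|\le\sqrt d$. There it satisfies
$$\ell(w)=w-\frac{w^2}{2(c+1)}+O\Big(\frac{|w|^3}{d^2}\Big),\qquad\ell'=1+O(d^{-1/2}),\qquad\ell''=-\frac{1+O(d^{-1/2})}c.\tag{7}$$

Finally, for large $d$ and $|t|\le\sqrt d$,
$$|\Phi''(w)|\le e^{t+r+2}\qquad(w\in\mathbb R,\ |w-t|\le r).\tag{8}$$
Indeed, if $w\ge-c/5$, each factor of the product lies in $[0,e^{\beta_kw}]$, so
$$0\le\Phi''(w)\le\sum_{j\ne k}\beta_j\beta_k\,e^{w(1-\beta_j-\beta_k)}\le e^{w+2}.$$
If $w<-c/5$, then $r\ge|t|$ and $|\Phi''(w)|\le1$.

## Appendix B: Proof of Theorem 3.1

Unless stated otherwise, $d$ is large and $|t|\le\sqrt d/L^5$, so $|\lambda|\le L^{-5}$. For $\tau\in\{t,t/2\}$ define
$$S_\tau(x)=\frac1\lambda\Big(\frac{\Phi(\tau+\lambda x)}{\Phi(\tau)}-1\Big),\qquad Y_i=S_\tau(\xi_i)\mathbf 1_{|\xi_i|\le L}.$$
By (7), $S_\tau'(x)=1+O(L^{-5}(1+|x|))$ on $[-L,L]$. Hence
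$$|Y|\le2\min(|\xi|,L),\qquad\|Y-\xi\|_p=O(L^{-5})\ \text{ for each fixed }p.\tag{9}$$

### B.1 Expanding the cost

**Lemma B.1.** *Let $B=1$, $\tau=t$ and $\kappa(\mu)=\frac12\operatorname{Var}\overline{\xi^2}$. Uniformly over $2\le m\le d$, over $t$, and over all couplings,*
$$\Delta-G(\mu)=\lambda^2e^t\Big[(1+o(1))\operatorname{Var}\bar Y-\frac{\lambda^2}d\big(\kappa(\mu)+o(1)\big)+\mathrm{negl}\Big].$$

*Proof.* **Truncation.** The measure $\sigma$ has total mass zero. We may therefore replace the integrand in (4) by
$$K(x,x')=\Phi(t+\lambda x+\lambda x')-\Phi(t+\lambda x)-\Phi(t+\lambda x')+\Phi(t).$$
By (8), $|K|\le\lambda^2e^{t+2}|xx'|\,e^{|\lambda|(|x|+|x'|)}$. Under any joint law of two copies of $\xi$, Hölder's inequality shows that the region outside $[-L,L]^2$ contributes $\lambda^2e^t\,\mathrm{negl}$. We discard that region.

**Change of variable.** By (7), $s\mapsto\ell(t+s)-\ell(t)$ has derivative $1+o(1)$ on the disc $|s|\le4$. On a neighbourhood of the disc $|u|\le\frac12$ there is therefore a holomorphic inverse $s(u)=(1+o(1))\log(1+u)$ satisfying $\Phi(t+s(u))=\Phi(t)(1+u)$.

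With $s=s(u)$ and $s'=s(u')$, we have $\Phi(t+s+s')=\Phi(t)(1+u)(1+u')e^R$, where
$$R=ss'\int_0^1\!\!\int_0^1\ell''(t+as+bs')\,da\,db=-\frac{1+o(1)}c\log(1+u)\log(1+u').$$
Put $\Theta(u,u')=c(1+u)(1+u')(1-e^R)$. This function is holomorphic and vanishes when $uu'=0$. On the closed bidisc of radius $\frac12$ it converges uniformly to $b(u)b(u')$, where
$$b(u)=(1+u)\log(1+u)=u+\tfrac12u^2+\cdots.$$
By Cauchy's estimates, $\Theta=\sum_{j,k\ge1}\Theta_{jk}u^ju'^k$ with $|\Theta_{jk}|\le C2^{j+k}$ and $\Theta_{22}=\frac14+o(1)$.

For $x,x'\in[-L,L]$, take $u=\lambda S_t(x)$ and $u'=\lambda S_t(x')$. Then $K=\Phi(t)\big(uu'-\Theta(u,u')/c\big)$. Writing $M_j=\overline{Y^j}-\mathbb EY^j$, we obtain
$$\Delta-G(\mu)=\lambda^2\Phi(t)\Big[\mathbb EM_1^2-\frac1c\sum_{j,k\ge1}\Theta_{jk}\lambda^{j+k-2}\,\mathbb EM_jM_k\Big]+\lambda^2e^t\,\mathrm{negl}.$$

**Bounding the series.** By (9), $\|M_2\|_2\le C$ and $\|M_j\|_2\le C(2L)^{j-3}$ for $j\ge3$. Thus $\sum_{j\ge3}2^j|\lambda|^{j-1}\|M_j\|_2=O(\lambda^2)$, and the double sum equals
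$$\Theta_{22}\lambda^2\,\mathbb EM_2^2+O\big(\|M_1\|_2^2+|\lambda|\,\|M_1\|_2+|\lambda|^3\big).$$
The cross term is absorbed using
$$c^{-1}|\lambda|\,\|M_1\|_2\le c^{-1/2}\|M_1\|_2^2+c^{-3/2}\lambda^2.$$
Finally, $\mathbb EM_2^2=2\kappa(\mu)+o(1)$ by (9), and $\Phi(t)=(1+o(1))e^t$ by (7). ∎

### B.2 Turning a Gaussian mix into a norm coupling

**Lemma B.2.** *Suppose $\|q\|_\infty\le\delta\le1$ and $\int q\varphi=\int wq(w)\varphi(w)\,dw=0$. For every $k\ge3$ there is a random vector in $\mathbb R^k$ with sum zero whose marginals are within total variation distance $Ce^{-\gamma/\delta^2}$ of the density $(1+q)\varphi$. The constants are absolute.*

*Proof.* By concatenation it suffices to treat $k\in\{3,4,5\}$. Let $Z$ be jointly normal with standard marginals and pairwise correlations $r=-1/(k-1)$. Its coordinates sum to zero.

For $|s|\le1$, let $P_sq(x)$ be the integral of $q$ against $\mathcal N(sx,1-s^2)$. These Mehler operators satisfy $P_rP_s=P_{rs}$.

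If $|s|(1+|x|)\le\frac12$, Taylor's theorem shows that the density of $\mathcal N(sx,1-s^2)$ is within $Cs^2(1+x^2)$ of $(1+sxw)\varphi(w)$ in $L^1(dw)$. The two moment conditions therefore give, for all $|s|\le1$ and all $x$,
$$|P_sq(x)|\le C\delta\min\{1,\ s^2(1+|x|)^2\}.$$
Define $h=\sum_{j\ge0}r^{-j}P_{r^j}q$. Split this sum where $|r|^{-j}$ passes $1+|x|$. The sum of the absolute values is then at most $C\delta(1+|x|)$. By dominated convergence and telescoping, $h+(k-1)P_rh=q$.

The weight $\Pi=1+\sum_ih(Z_i)$ thus satisfies $\mathbb E[\Pi\mid Z_i]=1+q(Z_i)$. By the bound on $h$, its negative part has mean at most $Ce^{-\gamma/\delta^2}$. Reweighting the law of $Z$ by $\Pi_+/\mathbb E\Pi_+$ proves the lemma. ∎

**Lemma B.3.** *Let $\tau\in\{t,t/2\}$ and $3\le k\le2d$. Given a Gaussian mix $(g_1,\dots,g_k)$, one can construct $\xi_1,\dots,\xi_k$ jointly with it, each distributed exactly as $\xi$, so that uniformly*
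$$\operatorname{Var}\bar Y=\mathrm{negl},\qquad\max_i\|\xi_i-g_i\|_4=o(1).$$

*Proof.* Let $W=Y-\mathbb EY$, so $|W|\le3L$. Its law consists of an atom of negligible mass and a density $p$.

For $|w|\le L/2$, the preimage of $w$ in $[-L,L]$ is $x=w+O(L^{-3})$, and $S_\tau'(x)=1+O(L^{-4})$. Hence
$$q_0=(p/\varphi-1)\mathbf 1_{|w|\le L/2}=O(L^{-2}).$$
Both $\int q_0\varphi$ and $\int wq_0\varphi$ are negligible, because $\mathbb EW=0$ and the tails beyond $L/2$ are negligible. Subtract negligible multiples of $1$ and $\operatorname{sign}w$ to make both integrals vanish. The resulting function $q$ is $O(L^{-2})$, and $(1+q)\varphi$ is at negligible total variation distance from $\operatorname{Law}(W)$.

Apply Lemma B.2 to $Lq$. Here $\delta=O(1/L)$, so the error is negligible. Let $Z'$ be the resulting vector with probability $1/L$, and let $Z'=g$ otherwise, the choice being independent of both. Then $Z'$ sums to zero. Its marginals are at negligible distance from $(1+q)\varphi$, and so from $\operatorname{Law}(W)$.

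Apply a maximal coupling to each coordinate, obtaining $W_i$ with exactly the law of $W$. As $k\le2d$, the probability that any coordinate changes is negligible. Since $|W_i|\le3L$, so is $\mathbb E\bar W^2$.

Now draw $\xi_i$ from the conditional law of $\xi$ given $W=W_i$. Then $\operatorname{Var}\bar Y=\mathbb E\bar W^2$. Moreover $\mathbb P(W_i\ne g_i)\to0$ and eighth moments are bounded, so $\|W_i-g_i\|_4\to0$. Eq. (9) completes the proof. ∎

### B.3 Completing the proof

**The constants $\kappa_m$.** The maximum exists by weak compactness and uniform integrability. Convexity of the variance gives $\kappa_m\le1$, and likewise $\kappa(\mu)\le1+o(1)$.

For even $m$, equality holds for $(g,\dots,g,-g,\dots,-g)$. For odd $m$, take $(m-3)/2$ copies each of $\pm g$, together with $g$ and $-\frac12g\pm\frac{\sqrt3}2g'$, where $g'$ is an independent standard normal. The sum of squares is $(m-\frac32)g^2+\frac32g'^2$, so $\kappa_m\ge1-3/m$. For $m=3$, a zero sum forces $(\sum g_i^2)^2=2\sum g_i^4$, which gives $\kappa_3=\frac12$.

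**Part (a).** Apply Lemma B.3 with $\tau=t$ to a mix attaining $\kappa_m$. The resulting coupling has $\kappa(\mu)=\kappa_m+o(1)$ and negligible $\operatorname{Var}\bar Y$. Since $\lambda^4/d=t^4/(4d^3)$, Lemma B.1 gives the lower bound in (2).

For the upper bound, take any sequence of parameters and couplings with $d\to\infty$. If $\operatorname{Var}\bar Y\ge1/d$, Lemma B.1 gives $G(\mu)\le\Delta$ for large $d$. Otherwise $\bar\xi\to0$ in $L^2$, and it suffices to show that $\kappa(\mu)\le\kappa_m+o(1)$.

Pass to a subsequence on which $m\to\infty$ or $m$ is constant. In the first case $\kappa_m\to1$. In the second, every weak limit of $(\xi_1,\dots,\xi_m)$ is a Gaussian mix, and fourth moments converge. The bound follows in both cases.

**Part (b).** The functions $t^2e^t$ and $t^4e^t$ are bounded for $t<0$, so (a) covers $z^2\le\sqrt d/L^5$.

For larger $z$, put $w_0=-d^{1/3}$. Under any joint law, $y+y'\le w_0$ outside the negligible event $\{X<d/2\}$. By (6) and (7), $|\Phi|\le Ce^{w_0}$ on $(-\infty,w_0]$. Hence $G(\mu)$, $\Delta$ and $t^4e^t$ are all negligible.

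**Part (c).** Compare Lemma B.1 with (2), using $\kappa_m=1$ and $\kappa(\mu)\le1+o(1)$. An optimiser must have $\operatorname{Var}\bar Y\to0$ and $\kappa(\mu)\to1$. The claims follow from (9) and the identity
$$\frac1{2m^2}\sum_{i,j}\mathbb E(\xi_i^2-\xi_j^2)^2=\operatorname{Var}(\xi^2)-2\kappa(\mu).\qquad∎$$

**Sharpness of the range.** For $t>0$, positivity of $\Phi$ gives $G^*\le(1-1/d)e^t$. With $J$ Poisson of mean $t$, the series for ${}_1F_1$ reads
$$1-e^{-t}\Delta=\mathbb E\prod_{0\le j<J}\frac{d+j}{d+2j}.$$
At $t=\sqrt d\log d$, the product is at most $e^{-\gamma L^2}$ unless $J<t/2$, which has negligible probability. Thus $\Delta-G^*\ge e^t/(2d)$ for large $d$, so (2) fails.

## Appendix C: Proof of Theorem 3.2

The pair cost is $f(X_i+X_j)$, where $f(s)={}_0F_1(;c;-z^2s/4)$.

**Part (a).** On $(0,\infty)$, the functions $f$, $-f'$ and $f''$ have the signs of $J_{c-1}$, $J_c$ and $J_{c+1}$ at $z\sqrt s$. Put $s_0=j^2/z^2$. Interlacing of Bessel zeros shows that $f$ is convex and decreasing on $[0,s_0]$, with $f'(s_0)=0$ and $f(s_0)<0$. By (6), $f\ge f(s_0)$ beyond $s_0$.

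Thus $\tilde f(s)=f(\min(s,s_0))$ is convex, and $0\le f-\tilde f\le2\cdot\mathbf 1_{s>s_0}$. By the classical rearrangement inequality, $\mu_{\rm NM}$ minimises the expectation of any convex function of $X_1+X_2$. Since $G=\frac12(e^t-\mathbb Ef)$,
$$G^*-G(\mu_{\rm NM})\le\mu_{\rm NM}(X_1+X_2>s_0).$$
Under $\mu_{\rm NM}$ the smaller coordinate is at most the median of $\chi^2_d$, which is below $d$. This proves the upper bound.

For strictness, note that $f''<0$ on intervals arbitrarily far from zero. Also, $X_1+X_2$ takes every sufficiently large value on the support of $\mu_{\rm NM}$. Choose two nearby support points whose four cross sums lie in one such interval. Exchanging their second coordinates strictly lowers the cost, by concavity. This violates cyclical monotonicity, which the support of an optimal plan must satisfy (Villani, 2009, Ch. 5).

**Part (b), upper bound.** Let $a=(d-1)/2$, $C_d=2^a\Gamma(c)/\sqrt\pi$ and $R_{ij}=\sqrt{X_i+X_j}$. The large-argument formula for $J_{c-1}$ gives a phase $\theta$ such that
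$$\big|r^a\,{}_0F_1(;c;-r^2/4)+C_d\cos(r-\theta)\big|\le\varepsilon(r),$$
where $\varepsilon$ is bounded and decreases to zero. Since $R_{ij}^{-a}\le X_i^{-a/2}$, which is integrable, we have uniformly in $\mu$
$$z^aG(\mu)=\frac{C_d}{m^2}\sum_{i\ne j}\mathbb E\big[R_{ij}^{-a}\cos(zR_{ij}-\theta)\big]+o(1).\tag{10}$$
By strict convexity,
$$R_{ij}^{-a}\le\tfrac12(2X_i)^{-a/2}+\tfrac12(2X_j)^{-a/2},\tag{11}$$
with equality only if $X_i=X_j$. As $C_d\,\mathbb E(2X)^{-a/2}=\Gamma(\frac{d+1}4)/\sqrt\pi$, the upper bound follows.

**Part (b), construction.** Fix an integer $M$. Let $\mu_0$ choose one of $M$ equiprobable quantile intervals of $\chi^2_d$ and draw all coordinates independently from it. This coupling has a density. Let $\mathcal F$ be the Fejér kernel with mean one and first Fourier coefficient $1-1/M$. Define the bounded nonnegative weight
$$\Pi_z=\prod_{i<j}\mathcal F(zR_{ij}-\theta).$$

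With $X_i$ held fixed, every nonzero integer combination of the $R_{jl}$, $j<l$, is a nonconstant analytic function of the other coordinates. To see this, take the mixed derivative $\partial_j\partial_l$ if a pair avoiding $i$ occurs, and a first derivative otherwise. Such a function has nonzero gradient almost everywhere. It therefore maps absolutely continuous measures to absolutely continuous measures.

Expand $\Pi_z$ and apply the Riemann–Lebesgue lemma. Under $\mu_0$, as $z\to\infty$,
$$\mathbb E[\Pi_z\mid X_i]\to1\ \text{ in }L^1,\qquad\mathbb E\big[\Pi_zR_{ij}^{-a}\cos(zR_{ij}-\theta)\big]\to(1-1/M)\,\mathbb ER_{ij}^{-a}.$$
Normalise $\Pi_z\mu_0$ and restore its marginals by coordinatewise maximal coupling. This changes the vector with probability $o(1)$. It changes the sum in (10) by $o(1)$, because $X_i^{-a/2}$ is uniformly integrable under both laws.

As $M\to\infty$, $\mu_0$ converges weakly to the equal-norm coupling, and Fatou's lemma gives the matching lower bound.

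**Part (b), optimisers.** For optimal couplings, the expected defect in (11) must tend to zero. Every weak limit therefore has equal coordinates.

Under PNC, each $R_{ij}$ has a density. Either $X_i$ and $X_j$ are independent, or $R_{ij}$ is a nonconstant analytic function of one uniform variable. So (10) tends to zero by the Riemann–Lebesgue lemma. ∎

## Appendix D: Proofs for Section 4

### D.1 Theorem 4.1(a) and (b)

By (5), it suffices to bound $\mathbb ED(y,y')$ from below under an arbitrary joint law.

**RLFs.** Write $\Phi'(w)=\sum_kp_kw^k/k!$, where $p_k=\prod_{l=1}^k\frac c{c+l}$. Then
$$H(a,b)=\Phi'(a)\Phi'(b)-\Phi''(a+b)=\sum_{j,k\ge0}\big(p_jp_k-p_{j+k+1}\big)\frac{a^jb^k}{j!\,k!}.$$
The factors $c/(c+l)$ decrease and are less than one, so every coefficient is positive. Hence $D\ge0$ on $[0,\infty)^2$, proving (a).

**RFFs.** By (7), $\Psi(a,b)=c^{-1}ab\,e^{a+b}+O(d^{-2})$ on bounded complex sets. Cauchy's estimates give, on bounded sets,
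$$H(a,b)=c^{-1}(1+a)(1+b)e^{a+b}+O(d^{-2}).\tag{12}$$
Also $|H|\le2$ for nonpositive arguments. For any interval $I$, Cauchy–Schwarz therefore gives
$$\mathbb E\big[|D|\,;\,(y,y')\notin I^2\big]\le C\lambda^2\,\mathbb P(y\notin I)^{1/2}.\tag{13}$$

Take $I=[-T,0]$, so that $\mathbb P(y\notin I)\le e^{-\gamma d}$. On $I^2$, the leading term of (12) contributes a square to $D$, so $D\ge-Cd^{-2}(y-y')^2$. Thus $\mathbb ED\ge-Ct^2d^{-3}$. Finitely many small $d$ are absorbed into $C$.

For the exponential bound, note that $H(0,0)=1/(c+1)>0$. Together with (12), this gives $a_0>0$ such that $H>0$ on $[-a_0,0]^2$ for every $d$. There are two cases.

- If $z^2\le a_0$, take $I=[-a_0,0]$. Chernoff's bound gives $\mathbb P(y\notin I)=\mathbb P(X>2a_0d/z^2)\le e^{-\gamma d/z^2}$.
- If $a_0\le z^2\le T$ and $|z^2-2|\ge\delta$, take $I=[\frac t2-\frac\delta4,\frac t2+\frac\delta4]$. By (12), $H>0$ on $I^2$ for large $d$. Also $\mathbb P(y\notin I)\le2e^{-\gamma d}$. Small $d$ are again absorbed into $C$.

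In both cases $D\ge0$ on $I^2$, and (13) proves (b). ∎

### D.2 Theorem 4.1(c)

Let $|t|\le T$ and $Q=(\Phi(y)-\Phi(t/2))/\lambda$. Each moment of $Q$ is bounded uniformly in $d$ and $t$. For $t<0$, this follows from $|Q|\le|\xi|$. For $t>0$, use $0<\Phi'\le\Phi$ to get $|Q|\le|\xi|(\Phi(y)+\Phi(t/2))$, and Jensen's inequality to get $\mathbb E\Phi(y)^p\le e^{p^2t/2}$ for $p\ge1$.

First let $B\ge3$, and use equal norms in each block. Then (5) becomes
$$G=\Sigma/B-\lambda^2\operatorname{Var}\bar Q,\tag{14}$$
where $\bar Q$ is the average over blocks. For arbitrary $N$, we give one coupling with $\operatorname{Var}\bar Q\le Cd^{-2N}$ and another with $\operatorname{Var}\bar Q\le CB^{-2N}$. The better of the two proves the claim. Since $\operatorname{Var}\bar Q\le C$ always, we may assume that $d$ is large in the first construction and that $B$ is large in the second.

**Large $d$.** Split the blocks into groups of size 3, 4 or 5. In each group apply Lemma B.3 with $\tau=t/2$ and any Gaussian mix. By the moment bounds, $Q-\Phi(t/2)Y=Q\mathbf 1_{|\xi|>L}$ has negligible $L^2$ norm. So $\operatorname{Var}\bar Q$ is negligible.

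**Large $B$.** We use the following theorem of Mao et al. (2019).

> *For $k\ge3$, a distribution is the law of a sum of $k$ possibly dependent uniform variables on $[0,1]$ if and only if it is smaller in convex order than the uniform law on $[0,k]$.*

As a function of $\xi\in[0,1]$, the variable $Q=\int_0^\xi\Phi'(t/2+\lambda s)\,ds$ is uniformly Lipschitz. Its oscillation on $[0,1]$ is bounded below, by compactness in $t\in[-T,T]$ and $d\in\{2,3,\dots,\infty\}$. Indeed, $\Phi'$ is entire with $\Phi'(0)=1$, and the limit as $d\to\infty$ is $e^{t/2}\xi$. The density of $\xi$ on $[0,1]$ is also bounded below.

By change of variables, $\operatorname{Law}(Q)\ge\alpha\operatorname{Unif}(I)$ for an interval $I$ of length $\eta$. Here $\alpha\in(0,\frac12]$ and $\eta>0$ depend only on $T$. Set $k=\lfloor\alpha B\rfloor\ge3$ and write
$$\operatorname{Law}(Q)=\tfrac kB\operatorname{Unif}(I)+\tfrac{B-k}B\,\nu,\qquad\nu\le2\operatorname{Law}(Q).$$

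With one uniform variable $U$, put $Q_j=F_\nu^{-1}\big(\frac{j-U}{B-k}\big)$ for $1\le j\le B-k$. Let $Z$ be the sum of these variables after each is clipped to $[-R,R]$, where $R=k\eta/8$. By telescoping, $Z$ ranges over an interval of length at most $2R$. Hence $|Z-\mathbb EZ|\le k\eta/4$.

It follows that $\mathbb EZ-Z$ is smaller in convex order than the symmetric law on $\{\pm k\eta/4\}$. That law is in turn smaller than the uniform law on $[-k\eta/2,k\eta/2]$. The quoted theorem thus supplies $k$ further variables, each uniform on $I$, whose sum plus $Z$ is constant.

Randomly permute the $B$ variables, keeping the $Q_j$ unclipped. Each now has the law of $Q$. Only the clipped excess contributes to the variance, so
$$\operatorname{Var}\bar Q\le2\,\mathbb E(|Q|-R)_+^2\le CB^{-2N}.$$
Finally, draw each block's squared norm from the conditional law of $X$ given its value of $Q$.

**Two blocks.** Apply (12) on $\{|\xi|,|\xi'|\le L\}$. Elsewhere use the bound $|D|\le C\lambda^2(\xi-\xi')^2e^{2|\lambda|(|\xi|+|\xi'|)}$. Uniformly over joint laws, this gives
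$$\mathbb ED(y,y')=\frac{t^2(2+t)^2e^t}{4d^2}\,\mathbb E(\xi-\xi')^2+o(t^2/d^2).\tag{15}$$
Apply Lemma B.3, with $\tau=t/2$, to the mix that equals $g$ on one block and $-g$ on the other. As in the large-$d$ construction, $\operatorname{Var}A=\lambda^2\,\mathrm{negl}$. Within each block, $\mathbb E(\xi_i-\xi_j)^2=o(1)$. Eqs. (5) and (15) finish the proof. ∎

### D.3 Corollary 4.3

**Part (a).** For block-stratified norms,
$$\operatorname{Var}\bar Q=B^{-1}\,\mathbb E\operatorname{Var}(Q\mid\text{quantile interval}).$$
This is $o(1/B)$, since interval averages of an $L^2(0,1)$ function converge to it. By (14), $V=V_{\rm iid}-\Sigma/B+o(1/B)$.

Comparing series termwise gives $d\Sigma\le e^t(\cosh t-1)$. Theorem 4.1(a) then gives $V^*\ge V_{\rm iid}-\Sigma/B\ge e^t\sinh(t)/m$. So $V/V^*\to1$.

**Part (b).** Apply Lemma B.1 with $m=2$. For independent norms it gives $\Delta\sim t^2e^t/(2d)$. Under $\mu_{\rm NM}$ we have $\xi_1+\xi_2\to0$ in $L^2$, so $G(\mu_{\rm NM})\sim\Delta$. Each coupled pair therefore has $e^t-\mathbb EK_{ij}\sim2\Delta$, compared with $\Delta$ for an independent pair in the same block. By (1),
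$$G_{\rm PNC}-G_{\rm ind}\sim\frac\Delta{Bd}\sim\frac{t^2e^t}{2Bd^2}.$$
For $B=1$, Theorem 3.1 gives $G^*-G_{\rm ind}=\Delta/d+O(d^{-3})$.

For $B\ge2$, Theorem 4.1 gives
$$B(G^*-G_{\rm ind})=\Delta/d+\Sigma-\Delta+o(d^{-2}).$$
For independent $y,y'$ we have $\mathbb E\Psi(y,y')=\Delta$. Hence, by (15),
$$\Sigma-\Delta=\tfrac12\mathbb ED(y,y')=\frac{t^2(2+t)^2e^t}{4d^2}+o(d^{-2}).$$
Taking the ratio proves the claim.

**Part (c).** Fix $d$ and $B$, and let $t\to0$. With $n=d$, the series give $V_{\rm iid}-\Sigma/B=O(t^4)$. Theorem 4.1(c) therefore gives $V^*\le Ct^2m^{-N-2}+O(t^4)$.

For a single block, (4) gives $\Delta-G=\Phi''(0)\operatorname{Var}\bar y+O(|t|^3)$, whose leading term is nonnegative. Also $\Delta=\frac{t^2}{2(d+2)}+O(|t|^3)$. The blocks of PNC are independent, so
$$V_{\rm PNC}\ge\frac1B\Big(\frac{t^2}{2d}-\frac{t^2}{2(d+2)}\Big)-O(|t|^3)=\frac{t^2}{m(d+2)}-O(|t|^3).$$
Since $d+2\le m$, the claim follows. ∎
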